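# Sharp Logarithmic Error Bounds for Optimally Ordered Gram-Schmidt Tests between Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests for $r$ states of a finite quantum system which are obtained by Gram-Schmidt orthonormalization of the eigenvectors of the states. We ask how close such a test comes to the minimal averaged error probability $\varepsilon>0$ when the vectors are taken in the best order. As our main result we prove that for pure states with an arbitrary prior the worst ratio of the two error probabilities is $\log r+O(1)$. For mixed states it is $\log r+O(\sqrt{\log r})$, uniformly in the dimension. Moreover, some order always has error probability at most $\varepsilon(\log(1/\varepsilon)+14)$. This bound is sharp up to the additive constant.

**Keywords:** multiple quantum state discrimination, Gram-Schmidt orthonormalization, one-shot error bounds, determinantal probability measures.

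## 1 Introduction

For more than two quantum states, the test with minimal averaged error probability has in general no explicit form. One therefore works with explicit substitutes and needs to know what is lost by doing so. For the pretty good measurement the answer is due to Barnum and Knill [1]: its error probability is at most twice the minimal one. Another substitute is the projective measurement obtained by Gram-Schmidt orthonormalization of the state vectors. Nussbaum and Szkoła [13], who refer to Holevo [7] for similar tests, showed that it attains the optimal asymptotic error exponent for a fixed finite set of pure states. In [14] they extended the construction to mixed states by processing the eigenvectors in order of decreasing eigenvalue. In both papers the error bound contains the inverse of the smallest eigenvalue of a Gram matrix, which can be arbitrarily large.

Li [9] determined the optimal exponent for mixed states by removing parts of the eigenspaces before orthonormalizing. His bound is a sum of pairwise terms multiplied by a factor of order $r^2k^2$, where $k$ bounds the number of distinct eigenvalues of each state. Pairwise bounds with universal constants have recently been obtained for other tests, by Cheng and Liu [4] for a sequential measurement and by Lee and Lami [8] for the pretty good measurement. A sum of pairwise errors, however, can exceed the minimal error by a factor of order $r$, as it does for nearly identical states. In numerical analysis, the Gram-Schmidt basis for a fixed order has been compared with the closest orthonormal basis, with a loss polynomial in the number of vectors, cf. [3].

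We ask whether the theorem of Barnum and Knill has an analogue for the Gram-Schmidt tests themselves. These tests depend on the order of the vectors. The order has no effect on the exponent in [13], but on a single copy a bad order can cost a factor close to $r-1$. Is there always an order which costs only a constant factor? We have not found this question in the literature.

The answer is negative, and we determine the loss. For pure states the best order loses a factor $\log r$ in the worst case, up to an additive constant. For mixed states the leading term is the same, whatever the dimension. The loss is also bounded in terms of the minimal error alone. Hence suitably ordered Gram-Schmidt tests attain the optimal error exponent along every sequence of finite-dimensional discrimination problems, however fast the number of hypotheses grows. The upper bounds are proved by randomizing the order. One of our two constructions uses a regularized form of the volume sampling of [5], together with the stochastic monotonicity of determinantal measures [10], [2].

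## 2 Notation and the Main Results

Let $\mathcal H$ be a finite-dimensional complex Hilbert space. An *ensemble* $\Sigma$ consists of $r\ge2$ density operators $\rho_1,\dots,\rho_r$ on $\mathcal H$ with prior probabilities $p_i>0$. A *test* is a POVM $E=\{E_i\}_{i=1}^r$. Its averaged error probability and the minimal error probability are

$$\mathrm{Err}(E):=\sum_{i=1}^r p_i\,\mathrm{tr}\,[\rho_i(\mathbf 1-E_i)],\qquad \varepsilon=\varepsilon(\Sigma):=\min_E\mathrm{Err}(E).$$

Logarithms are natural, $x_+:=\max\{x,0\}$, and $\|\cdot\|_2$ is the Hilbert-Schmidt norm.

Fix spectral decompositions

$$p_i\rho_i=\sum_{l\in J_i}a_l\,|v_l\rangle\langle v_l|,\qquad a_l>0,$$

where the sets $J_i$ partition $J=\{1,\dots,N\}$. Our results hold for every choice of these decompositions. The *weights* $a_l$ sum to one, and $N=r$ for pure states.

Let $\Gamma=(\langle v_k|v_l\rangle)_{k,l\in J}$ be the Gram matrix. For $T\subseteq J$ we write $X_T$ for the principal submatrix of a matrix $X$ indexed by $T$, with the convention $\det X_\emptyset=1$. We write $P(T)$ for the projector onto $\mathrm{span}\{v_l:l\in T\}$. Recall that

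$$\det\Gamma_{T\cup\{l\}}=\big(1-\|P(T)v_l\|^2\big)\det\Gamma_T,\qquad l\notin T. \tag{1}$$

Let $\pi$ be a total order on $J$, and let $\pi_{<l}$ be the set of predecessors of $l$. The associated *Gram-Schmidt test* is

$$E_i^\pi:=\sum_{l\in J_i}\big(P(\pi_{<l}\cup\{l\})-P(\pi_{<l})\big),$$

with the projector $\mathbf 1-P(J)$ added to $E_1^\pi$. A vector lying in the span of its predecessors contributes nothing. For linearly independent pure states this is the test of [13]. For a uniform prior and decreasing weights it is the test of [14]. From the definition,

$$\mathrm{Err}(E^\pi)\le\sum_{l\in J}a_l\,\|P(\pi_{<l})v_l\|^2, \tag{2}$$

with equality for pure states. The quantity of interest is

$$\varepsilon_{GS}=\varepsilon_{GS}(\Sigma):=\min_\pi\mathrm{Err}(E^\pi).$$

If $\varepsilon=0$, the states have orthogonal supports and every $E^\pi$ is free of error. We assume $\varepsilon>0$ from now on.

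Our first theorem shows that no choice of order avoids a logarithmic loss.

**Theorem 1.** *For every $r\ge3$ and $0<\varepsilon<1/2$ there is an ensemble of $r$ pure states with minimal error probability $\varepsilon$ such that*

$$\varepsilon_{GS}\ge\varepsilon\,\big(\log\min\{r,1/\varepsilon\}-1\big).$$

The matching upper bound is our main theorem. It is stated in terms of the effective number of weights on the scale $\varepsilon$,

$$\nu:=\sum_{l\in J}\min\{1,a_l/\varepsilon\},\qquad 1\le\nu\le\min\{N,1/\varepsilon\}.$$

**Theorem 2.** *For every ensemble with $\varepsilon>0$,*

$$\varepsilon_{GS}\le\varepsilon\,(\log\nu+14).$$

*In particular $\varepsilon_{GS}\le\varepsilon(\log(1/\varepsilon)+14)$, and for pure states*

$$\varepsilon_{GS}\le\varepsilon\,\big(\log\min\{r,1/\varepsilon\}+14\big).$$

For mixed states $\nu$ is not bounded in terms of $r$. A second construction gives a factor depending on $r$ only, and chooses the order without looking at the eigenvectors.

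**Theorem 3.** *Let $L\ge2$ satisfy $e^{L-1}\ge1+rL^3$. For every ensemble of $r$ states there is a random order $\pi$, whose distribution depends only on $L$, the weights $a_l$ and the sets $J_i$, such that*

$$\mathbb E\,\mathrm{Err}(E^\pi)\le\big(\sqrt L+1+1/\sqrt L\big)^2\,\varepsilon .$$

For large $r$ one can take $L=\log r+3\log\log r+O(1)$.

Let $\kappa(r)$ be the supremum of $\varepsilon_{GS}/\varepsilon$ over all ensembles of $r$ states with $\varepsilon>0$, in all finite dimensions and with all spectral decompositions. Let $\kappa_{\rm pure}(r)$ be the same supremum over pure states. The three theorems give

$$\log r-1\le\kappa_{\rm pure}(r)\le\log r+14,\qquad \kappa(r)=\log r+O\big(\sqrt{\log r}\big).$$

We have not optimized the constant 14, and we do not know whether the remainder for $\kappa(r)$ is bounded.

We note two further consequences. First, for any sequence of ensembles with $0<\varepsilon(\Sigma_n)\to0$, Theorem 2 implies

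$$\frac{\log\varepsilon_{GS}(\Sigma_n)}{\log\varepsilon(\Sigma_n)}\to1 .$$

Neither a product structure nor a bound on the number of states is needed. This covers, for instance, the decoding of codes for classical-quantum channels. Second, Theorem 3.1 of [4] states that

$$\varepsilon\le4\sum_{k<l}\min\{a_k,a_l\}\,|\langle v_k|v_l\rangle|^2 .$$

By Theorem 3, $\varepsilon_{GS}$ is at most $O(\log r)$ times this sum. The factor obtained in [9], after modifying the eigenspaces, is of order $r^2k^2$ with $k$ as in the introduction.

## 3 A Logarithmic Lower Bound for Gram-Schmidt Tests

We first show that the order matters. Let $f_1,\dots,f_r$ be the standard basis of $\mathbb C^r$, let $0<\eta<1$, and take equiprobable pure states with

$$v_1=f_1,\qquad v_k=\sqrt{1-\eta}\,f_{k-1}+\sqrt\eta\,f_k,\quad 2\le k\le r.$$

The natural order produces the basis $f_1,\dots,f_r$ and has error probability $(r-1)(1-\eta)/r$. Assigning $f_{k-1}$ to hypothesis $k$ and $f_r$ to hypothesis 1 gives error probability $(1+(r-1)\eta)/r$. The ratio tends to $r-1$ as $\eta\to0$. An arbitrarily small change of the prior makes the natural order the only order of decreasing weights.

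To defeat all orders at once we use the regular simplex. Its minimal error is well known, and it also serves as the extremal example for a different inequality in [8].

*Proof (Theorem 1).* Put $x:=\min\{r,1/\varepsilon\}>2$ and $m:=\lceil x\rceil-1$. Then $2\le m<r$, $m\varepsilon<1$ and $m+1\ge x$. Take unit vectors $v_1,\dots,v_m\in\mathbb C^{m-1}$ with mutual inner products $-1/(m-1)$, each with prior probability $\varepsilon$. Add $r-m$ orthonormal vectors orthogonal to $\mathbb C^{m-1}$, which share the remaining probability equally.

Let $P$ be the projector onto $\mathbb C^{m-1}$. Every test satisfies

$$\sum_{l\le m}\langle v_l|E_l|v_l\rangle\le\sum_{l\le m}\mathrm{tr}\,[PE_l]\le m-1,$$

so its error probability is at least $\varepsilon$. This value is attained by $E_l=\frac{m-1}{m}|v_l\rangle\langle v_l|$ for $l\le m$ and $E_l=|v_l\rangle\langle v_l|$ for $l>m$.

Now fix any order. The added vectors contribute zero to (2) and do not affect the other terms. Any $k$ simplex vectors have Gram determinant $\big(\frac m{m-1}\big)^k\big(1-\frac km\big)$. By (1), the projection of the $k$-th simplex vector in the order onto the span of its predecessors has squared norm

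$$1-\frac{m(m-k)}{(m-1)(m-k+1)}=\frac{k-1}{(m-1)(m-k+1)} .$$

Since (2) is an equality for pure states, summation over $k$ gives

$$\mathrm{Err}(E^\pi)=\varepsilon\,\frac m{m-1}\Big(\sum_{j=1}^m\frac1j-1\Big)\ge\varepsilon\,\big(\log(m+1)-1\big)\ge\varepsilon\,(\log x-1).\qquad\square$$

## 4 Attaining the Bound by a Determinantal Order

In this section we prove Theorem 2. We take the vectors in order of decreasing weight, except that a random subset is postponed to the end. The subset is chosen so that its total weight is small and the remaining vectors span a large volume on every scale of weights.

For the rest of the paper fix a test $\{M_i\}$ with error probability $\varepsilon$. It is used only in the analysis. Define

$$\delta_l:=1-\langle v_l|M_i|v_l\rangle\quad(l\in J_i),\qquad \Delta(T):=\sum_{l\in T}\delta_l,\qquad T_t:=\{l\in J:a_l>t\}.$$

Then

$$\sum_{l\in J}a_l\delta_l=\int_0^\infty\Delta(T_t)\,dt=\varepsilon,\qquad \Delta(T_t)\le\varepsilon/t . \tag{3}$$

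As in the least-squares approach to state discrimination [7], [6], we compare the $v_l$ with an orthonormal system. Consider the isometry

$$\iota:\mathcal H\to\mathcal H\otimes\mathbb C^r,\qquad \iota v:=\sum_iM_i^{1/2}v\otimes f_i .$$

The vectors $e_l:=v_l\otimes f_i$, for $l\in J_i$ and $1\le i\le r$, are orthonormal. Since $M_i^{1/2}\ge M_i$, we have $\langle e_l|\iota v_l\rangle\ge1-\delta_l$, and hence

$$\|e_l-\iota v_l\|^2\le2\delta_l . \tag{4}$$

In the following three lemmas $T\subseteq J$ is nonempty. We denote by $\Psi$ and $\Omega$ the matrices with columns $\iota v_l$ and $e_l$, $l\in T$, respectively. Thus $\Psi^*\Psi=\Gamma_T$ and $\Omega^*\Omega=\mathbf 1$.

**Lemma 1.** *The square roots $\sigma_j$ of the eigenvalues of $\Gamma_T$ satisfy*

$$\sum_j(1-\sigma_j)^2\le2\Delta(T),\qquad\sum_j(1-\sigma_j)_+^2\le\Delta(T).$$

*Proof.* Mirsky's inequality [12] states that the decreasingly ordered singular values of two matrices of equal size satisfy $\sum_j(\sigma_j(X)-\sigma_j(Y))^2\le\|X-Y\|_2^2$. Applied to $\Omega$ and $\Psi$, together with (4), it gives the first claim.

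For the second claim, choose for each $i$ an orthonormal basis $\{u_l\}_{l\in T\cap J_i}$ of $\mathrm{span}\{v_l:l\in T\cap J_i\}$ which diagonalizes the compression of $M_i$ to this space. Write $c_l^2$ for the eigenvalues, with $0\le c_l\le1$. Taking traces gives $\sum_{l\in T}(1-c_l^2)=\Delta(T)$.

For fixed $i$ the vectors $M_i^{1/2}u_l$ are orthogonal, so they can be written as $c_lu_l'$ with orthonormal $u_l'\in\mathcal H$. The vectors $e_l':=u_l'\otimes f_i$, $l\in T$, are orthonormal and satisfy $\langle e_l'|\iota u_l\rangle=c_l$. Therefore

$$\|e_l'-c_l\,\iota u_l\|^2=1-c_l^2 .$$

The matrix with columns $c_l\,\iota u_l$ is the product of $\Psi$ with a contraction, so its $j$-th singular value is at most $\sigma_j$. Mirsky's inequality, applied to this matrix and the one with columns $e_l'$, gives the second claim. $\square$

The constant one in the second inequality is responsible for the sharp leading term in Theorem 2.

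**Lemma 2.** *Let $R$ be a square matrix with $R^*R=\Gamma_T$. Let $W=\mathrm{diag}(w_l)$ and $S$ be positive definite diagonal matrices indexed by $T$. Then*

$$\mathrm{tr}\,\big[W(\mathbf 1+W^{1/2}R^*S^{-1}RW^{1/2})^{-1}\big]\le2\sum_{l\in T}w_l\delta_l+\mathrm{tr}\,S .$$

*Proof.* Since $\Psi^*\Psi=R^*R$, we have $\Psi=UR$ for a contraction $U$. The contraction $C:=U^*\Omega$ satisfies $\mathbf 1-R^*C=(\Omega-\Psi)^*\Omega$. Put

$$Y:=S^{-1/2}RW^{1/2},\qquad X_1:=W^{1/2}(\mathbf 1-R^*C),\qquad X_2:=S^{1/2}C .$$

Then $W^{1/2}=X_1+Y^*X_2$. The block row $(\mathbf 1+Y^*Y)^{-1/2}(\mathbf 1,\;Y^*)$ has operator norm one. Hence the trace in question is

$$\big\|(\mathbf 1+Y^*Y)^{-1/2}(X_1+Y^*X_2)\big\|_2^2\le\|X_1\|_2^2+\|X_2\|_2^2\le\|(\Omega-\Psi)W^{1/2}\|_2^2+\mathrm{tr}\,S .$$

The claim follows from (4). $\square$

**Lemma 3.** *(a) If $\Delta(T)\le1/4$, then $-\log\det\Gamma_T\le6\Delta(T)$.*

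*(b) If $Z=\mathrm{diag}(z_l)_{l\in T}$ with $0<z_l\le z\le1$, then*

$$-\log\det(\Gamma_T+Z)\le z|T|+\sum_{l\in T}\delta_l\Big(\log\frac1z+6+2\log\frac z{z_l}\Big).$$

*Proof.* (a) The function $\psi(\sigma):=\sigma^2-1-2\log\sigma$ has $\psi(1)=0$ and $\psi'(\sigma)=2(\sigma-1)(1+1/\sigma)$. Hence $\psi(\sigma)\le3(1-\sigma)^2$ for $\sigma\ge1/2$, and $\psi(\sigma)\le2(1-\sigma)^2$ for $\sigma\ge1$. By Lemma 1 the assumption forces $\sigma_j\ge1/2$ for all $j$. Since $\sum_j\sigma_j^2=|T|$, we obtain

$$-\log\det\Gamma_T=\sum_j\psi(\sigma_j)\le6\Delta(T).$$

(b) We first show that for $\sigma\ge0$

$$\sigma^2-1-\log(\sigma^2+z)\le(1-\sigma)_+^2\log\frac1z+2(1-\sigma)^2 . \tag{5}$$

For $\sigma\ge1$ this follows from the bound on $\psi$. For $0<\sigma<1$ put $x:=1-\sigma$ and write

$$\sigma^2+z=(1-x^2)\,\frac{1-x}{1+x}+x^2\,\frac z{x^2}.$$

Concavity of the logarithm and the estimate $\log\frac{1+x}{1-x}\le\frac{2x}{1-x^2}$ give $-\log(\sigma^2+z)\le2x+x^2\log(1/z)$. Adding $\sigma^2-1=x^2-2x$ yields (5). The case $\sigma=0$ follows by continuity.

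Summing (5) over the $\sigma_j$ and using Lemma 1, we find

$$-\log\det(\Gamma_T+z\mathbf 1)\le\Big(\log\frac1z+4\Big)\Delta(T). \tag{6}$$

To pass from $z\mathbf 1$ to $Z$, put $Z(u):=\mathrm{diag}(\max\{z_l,u\})$ for $0\le u\le z$. Except at finitely many $u$,

$$\frac d{du}\log\det(\Gamma_T+Z(u))\le\mathrm{tr}\,\big[(\Gamma_T+Z(u))^{-1}\big]\le|T|+2\sum_{l\in T}\frac{\delta_l}{\max\{z_l,u\}} .$$

The second inequality is Lemma 2 with $W=Z(u)^{-1}$ and $S=\mathbf 1$. Integration over $[0,z]$ gives

$$\log\det(\Gamma_T+z\mathbf 1)-\log\det(\Gamma_T+Z)\le z|T|+2\sum_{l\in T}\delta_l\Big(1+\log\frac z{z_l}\Big).$$

Adding (6) completes the proof. $\square$

We also need two facts on determinantal measures. A random subset $D$ of a finite set $T$ is *determinantal with kernel* $K$, where $0\le K\le\mathbf 1$, if $\mathbb P(B\subseteq D)=\det K_B$ for all $B\subseteq T$.

(D1) For a matrix $\Lambda\ge0$ indexed by $T$, the formula

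$$\mathbb P(D=B)=\frac{\det\Lambda_{T\setminus B}}{\det(\mathbf 1+\Lambda)}$$

defines a determinantal set with kernel $(\mathbf 1+\Lambda)^{-1}$. Indeed, expansion in principal minors gives $\mathbb P(B\subseteq D)=\det(\mathbf 1+\Lambda_{T\setminus B})/\det(\mathbf 1+\Lambda)$, and Jacobi's identity for complementary minors applies.

(D2) If $D$ and $D'$ are determinantal with kernels $K\ge K'$, then $D$ stochastically dominates $D'$. This is due to [10], [2]; see Theorem 2.9 in [11]. It follows that $\mathbb Ef(D)\le\mathbb Ef(D')$ for every $f$ which is nonincreasing under inclusion. By truncation, $f$ may take values in $[0,\infty]$.

*Proof (Theorem 2).* Number the indices so that $a_1\ge\dots\ge a_N$. Each $T_t$ is then an initial segment of $J$.

1\. For $D\subseteq J$ let $\pi(D)$ list first $J\setminus D$ and then $D$, each by increasing index. We claim that

$$\mathrm{Err}(E^{\pi(D)})\le\sum_{l\in D}a_l+\int_0^\infty-\log\det\Gamma_{T_t\setminus D}\;dt . \tag{7}$$

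We may assume $\det\Gamma_{J\setminus D}>0$, since otherwise the integral is infinite. For $l\notin D$ put $\lambda_l:=1-\|P(\pi(D)_{<l})v_l\|^2$. By (1), $\det\Gamma_{T_t\setminus D}$ is the product of the $\lambda_l$ over $T_t\setminus D$. The integral therefore equals $-\sum_{l\notin D}a_l\log\lambda_l$. Now (7) follows from (2) and $1-\lambda\le-\log\lambda$.

Equation (1) also shows that the integrand in (7) is nonnegative and nonincreasing in $D$.

2\. We now choose $D$ at random. Let $\Gamma=R^*R$ with $R$ square and upper triangular; such a factorization exists also for singular $\Gamma$. Define

$$z:=\frac1{12\nu},\qquad s_l:=z\min\{a_l,4\varepsilon\},\qquad A:=\mathrm{diag}(a_l),\qquad S:=\mathrm{diag}(s_l),$$

$$\Lambda:=A^{1/2}R^*S^{-1}RA^{1/2}.$$

Note that $\mathrm{tr}\,S\le4\varepsilon z\nu=\varepsilon/3$. Let $D$ be determinantal with kernel $K:=(\mathbf 1+\Lambda)^{-1}$. Lemma 2 and (3) give

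$$\mathbb E\sum_{l\in D}a_l=\mathrm{tr}\,[AK]\le2\varepsilon+\mathrm{tr}\,S . \tag{8}$$

3\. Put $h(t):=\mathbb E[-\log\det\Gamma_{T_t\setminus D}]$. Fix $0<t<4\varepsilon$ such that $T:=T_t$ is nonempty, and let $Z:=\mathrm{diag}(z_l)_{l\in T}$ with $z_l:=zt/a_l\le z$.

Since $R$ is upper triangular and $T$ is an initial segment,

$$\Gamma_T=R_T^*R_T,\qquad\Lambda_T=A_T^{1/2}R_T^*S_T^{-1}R_TA_T^{1/2}.$$

For $l\in T$ we have $s_l\ge zt$. Consequently

$$\Lambda_T\le\Lambda':=Z^{-1/2}\Gamma_TZ^{-1/2}.$$

The set $D\cap T$ is determinantal with kernel $K_T$. The Schur complement formula and the last inequality give

$$K_T\ge(\mathbf 1+\Lambda_T)^{-1}\ge(\mathbf 1+\Lambda')^{-1}.$$

Let $D'\subseteq T$ be determinantal with kernel $(\mathbf 1+\Lambda')^{-1}$. By (D1),

$$\mathbb P(D'=B)=\frac{\det\Gamma_{T\setminus B}\,\prod_{l\in B}z_l}{\det(\Gamma_T+Z)} .$$

Applying (D2), then Jensen's inequality, and then this formula, we obtain

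$$h(t)\le\mathbb E\big[-\log\det\Gamma_{T\setminus D'}\big]\le\log\mathbb E\,\frac1{\det\Gamma_{T\setminus D'}}\le\log\frac{\prod_{l\in T}(1+z_l)}{\det(\Gamma_T+Z)} .$$

Lemma 3(b) now yields

$$h(t)\le2z|T_t|+\sum_{l\in T_t}\delta_l\Big(\log\frac1z+6+2\log\frac{a_l}t\Big). \tag{9}$$

This also holds when $T_t$ is empty.

4\. For $t\ge4\varepsilon$ we have $\Delta(T_t)\le1/4$ by (3). Monotonicity in $D$ and Lemma 3(a) give

$$h(t)\le-\log\det\Gamma_{T_t}\le6\Delta(T_t).$$

In this range, therefore, (9) holds without the term $2z|T_t|$. We integrate, using (3) and the identities

$$\int_0^{a}\log\frac at\,dt=a,\qquad z\int_0^{4\varepsilon}|T_t|\,dt=\mathrm{tr}\,S .$$

The result is

$$\int_0^\infty h(t)\,dt\le\varepsilon\Big(\log\frac1z+8\Big)+2\,\mathrm{tr}\,S .$$

Together with (7) and (8) this gives

$$\mathbb E\,\mathrm{Err}(E^{\pi(D)})\le\varepsilon\big(\log(12\nu)+10\big)+3\,\mathrm{tr}\,S\le\varepsilon\,(\log\nu+\log12+11).$$

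Since $\log12<3$, some realization of $D$ has the required error probability. $\square$

## 5 A Dimension-Free Bound for Mixed States

In this section we prove Theorem 3. Eigenvectors of the same state with nearly equal weights are kept together in a block, and the blocks receive independent random delays. Geometric rounding and random delays are familiar devices from approximation algorithms. They are effective here because of the following consequence of a dimension count.

For $T\subseteq J$ put $Q_i(T):=P(T)-P(T\cap J_i)$. This is a projector.

**Lemma 4.** *For every $T\subseteq J$,*

$$\sum_{i=1}^r\sum_{l\in J_i}\|Q_i(T)M_iv_l\|^2\le\Delta(T).$$

*Proof.* The vectors $v_l$, $l\in J_i$, are orthonormal, and $M_i^2\le M_i$. Hence the inner sum is at most $\mathrm{tr}\,[M_iQ_i(T)M_i]\le\mathrm{tr}\,[Q_i(T)M_i]$. Since $\sum_iM_i=\mathbf 1$,

$$\sum_{i=1}^r\mathrm{tr}\,[Q_i(T)M_i]=\mathrm{tr}\,P(T)-\sum_{l\in T}(1-\delta_l).$$

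It remains to note that $\mathrm{tr}\,P(T)\le|T|$. $\square$

*Proof (Theorem 3).* 1. Put $q:=1+1/L$. A *block* is a nonempty set of the form

$$B=\{l\in J_i:q^m\le a_l<q^{m+1}\},\qquad1\le i\le r,\quad m\in\mathbb Z,$$

and its *level* is $b_B:=q^m$. Let $X_B$ be independent random variables in $[1/L,1]$ whose distribution function on this interval is

$$\Phi(x)=\frac{e^{Lx-1}-1}{e^{L-1}-1}.$$

On this interval the density is $\varphi=L\Phi+L/(e^{L-1}-1)$. The assumption on $L$ therefore gives, for all $x>0$,

$$\varphi(x)\le L\,\Phi(x)+\frac1{rL^2}\,1_{[1/L,1]}(x). \tag{10}$$

Let $\pi$ list the blocks by decreasing $\tau_B:=b_BX_B$, with any fixed order inside each block. Ties have probability zero.

2\. Let $V_B$ be the union of the blocks preceding $B$. If $B\subseteq J_i$, then $E_i^\pi\ge P(V_B\cup B)-P(V_B)$. Hence

$$\mathrm{Err}(E^\pi)\le\sum_B\sum_{l\in B}a_l\,\|P(V_B)v_l\|^2 .$$

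For $l\in B\subseteq J_i$ we have $P(V_B\cap J_i)v_l=0$ and $\|(\mathbf 1-M_i)v_l\|^2\le\delta_l$. Therefore

$$\|P(V_B)v_l\|=\|Q_i(V_B)v_l\|\le\|Q_i(V_B)M_iv_l\|+\sqrt{\delta_l}.$$

Write $y(B,T):=\sum_{l\in B}\|Q_i(T)M_iv_l\|^2$ for $B\subseteq J_i$. Minkowski's inequality, (3) and the bound $a_l\le qb_B$ give

$$\big(\mathbb E\,\mathrm{Err}(E^\pi)\big)^{1/2}\le\Big(q\sum_Bb_B\,\mathbb E\,y(B,V_B)\Big)^{1/2}+\sqrt\varepsilon . \tag{11}$$

3\. Let $U_t$ be the union of the blocks with $\tau_B>t$, and put $g_B(t):=\mathbb E\,y(B,U_t\setminus B)$. The set $U_t\setminus B$ is independent of $\tau_B$. Conditioning on $\tau_B$ thus gives

$$b_B\,\mathbb E\,y(B,V_B)=\int_0^\infty\varphi(t/b_B)\,g_B(t)\,dt . \tag{12}$$

Since $U_t\subseteq T_t$, Lemma 4 implies $g_B(t)\le\Delta(T_t)$ for every block. On the event $\tau_B\le t$ we have $U_t\setminus B=U_t$. By independence and Lemma 4 again,

$$\sum_B\Phi(t/b_B)\,g_B(t)=\mathbb E\sum_{B:\,\tau_B\le t}y(B,U_t)\le\Delta(T_t).$$

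The number of blocks with $t\le b_B\le Lt$ is at most

$$r\Big(1+\frac{\log L}{\log q}\Big)\le r\big(1+(L-1)(L+1)\big)=rL^2 .$$

Inserting these three estimates into (10), we obtain

$$\sum_B\varphi(t/b_B)\,g_B(t)\le(L+1)\,\Delta(T_t).$$

By (12) and (3), the sum in (11) is at most $(L+1)\varepsilon$. Since $\sqrt{q(L+1)}=\sqrt L+1/\sqrt L$, the theorem follows. $\square$
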